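# The Matrix–Vector Complexity of Quadratic Minimization with Two Quadratic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask how many matrix–vector products are needed to minimize an indefinite quadratic function of $n$ variables over the unit ball and one further convex quadratic constraint. The data have norm at most one, and the accuracy $\varepsilon$ is additive. If there are no linear terms, the SDP relaxation is exact by a theorem of Ye and Zhang, and $\varepsilon^{-1/2}$ products suffice up to logarithmic factors. Ye and Zhang asked what happens when the objective has a linear term. We prove that every randomized algorithm then needs $\Omega(\min\{n,1/\varepsilon\})$ products, even if the constraints are well-conditioned concentric ellipsoids known in advance. Thus accuracy of order $1/n$ already costs a constant fraction of the products that would reveal the whole Hessian. For the general extended trust region subproblem, with the second constraint satisfied to within $\varepsilon$, a parameterized Krylov procedure matches this bound up to a factor $O(\log^3 n)$.

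**Keywords:** Quadratic minimization, CDT subproblem, query complexity, parameterization.

# 1 Introduction

The subject of this paper is the cost of solving the problem

$$\begin{array}{lll}(P)&\text{minimize}&q_0(x)=x^TQ_0x-2b_0^Tx\\&\text{subject to}&\|x\|^2\le1\\&&q_1(x)=x^TQ_1x-2b_1^Tx+c_1\le0,\end{array}$$

where $Q_1\succeq0$, when the matrices are accessed through their products with vectors. The problem goes back to Celis, Dennis and Tapia [6]. It is known as the CDT subproblem, or the extended trust region subproblem.

Ye and Zhang [14] solved several special cases by exact semidefinite programming (SDP) relaxations. These include the homogeneous case $b_0=b_1=0$ and a ball with two complementary linear constraints. They also treated a ball with a two-sided linear constraint, and proposed following a trajectory of minimizers of $q_0+\lambda q_1$ in the general case. One of their closing questions is how to handle a non-homogeneous objective under two homogeneous constraints.

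Burer and Anstreicher [4] later found an exact relaxation for the two-sided linear constraint. Bienstock [2] and Sakaue et al. [12] gave polynomial-time algorithms for $(P)$ itself. Polynomial solvability therefore does not separate the special cases from the general problem.

The number of matrix–vector products is a finer measure, and it is well understood when the ball is the only constraint. Up to logarithmic factors, $\varepsilon^{-1/2}$ products suffice; see Hazan and Koren [9] and Carmon and Duchi [5]. The eigenvalue lower bounds of Simchowitz et al. [13] and Braverman et al. [3] show that this exponent is optimal for randomized algorithms. As far as we know, these were also the best lower bounds for $(P)$. They leave open whether the second constraint costs anything beyond logarithmic factors.

We show that it does. For data of norm at most one, the situation is as follows.

**(1)** The SDP relaxation of $(P)$, and each of the three special cases above, can be solved with $O(\varepsilon^{-1/2}\log^2(n/\varepsilon))$ products. This is a short consequence of [5, 14] (Section 2).

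**(2)** Two homogeneous constraints and a linear term in the objective require $\Omega(\min\{n,1/\varepsilon\})$ products, even if $Q_0$ is the only unknown (Section 3).

**(3)** Every feasible instance of $(P)$ can be solved, with tolerance $\varepsilon$ in $q_0$ and $q_1$, using $O(\min\{n,1/\varepsilon\}\log^3n)$ products (Section 4).

The main result is (2). Its proof uses the Wishart conditioning property exploited in [3]. Like [13], it also uses a planted vector and moments of a likelihood ratio. The bounds of [13] require the dimension to be polynomially larger than the number of products, whereas here the two are proportional. We handle this regime by computing the posterior law of the planted vector exactly and controlling its curvature.

**Notations and model:** Norms are Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. A Gaussian matrix has independent $N(0,1)$ entries. We assume that $(P)$ is feasible, with optimal value $v^*$, that $\|Q_i\|,\|b_i\|,|c_1|\le1$, and that $n\ge3$ and $0<\varepsilon\le1/2$. An *$\varepsilon$-solution* is a point with

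$$\|x\|\le1,\qquad q_1(x)\le\varepsilon,\qquad q_0(x)\le v^*+\varepsilon .$$

An algorithm knows $b_0,b_1,c_1$ and multiplies $Q_0,Q_1$ by adaptively chosen vectors, in exact arithmetic. It may be randomized, and must succeed with probability at least $2/3$ on every instance. Its cost is the worst-case number of products. Other computation is free.

# 2 The cases with exact SDP relaxations

We use the following facts from [5, Corollary 2, Lemmas 3 and 1].

**Lemma 1** *Let $M$ be symmetric with $\|M\|=O(1)$, let $g$ be a vector, and let $v$ be a uniformly random unit vector. For a suitable order $O(\varepsilon^{-1/2}\log(n/\pi))$, each of the following holds with probability at least $1-\pi$.*

*(a) For a given radius $R\le1$, the Krylov space of $M$ generated by $g$ and $v$ contains an $\varepsilon$-minimizer of $x^TMx-2g^Tx$ over $\|x\|\le R$.*

*(b) The Krylov space generated by $v$ contains a unit vector $u$ with $u^TMu\le\lambda_{\min}(M)+\varepsilon$.*

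*Moreover, if $M\succ0$ has condition number $\kappa$, the Krylov space of order $j$ generated by $g$ approximates $M^{-1}g$ with relative error at most $2e^{-2j/\sqrt\kappa}$.*

**Proposition 1** *With $O(\varepsilon^{-1/2}\log^2(n/\varepsilon))$ products one can*

*(a) solve the standard SDP relaxation of $(P)$, with tolerance $\varepsilon$ in the objective and the second constraint;*

*(b) find an $\varepsilon$-solution of $(P)$ if $b_0=b_1=0$;*

*(c) minimize $q_0$ to accuracy $\varepsilon$ over a nonempty set $\{x:\|x\|\le1,\ Lx\in\mathcal C\}$, where $L$ is a known matrix with a bounded number of rows and $\mathcal C$ is a known closed set.*

**Proof.** It suffices to reach accuracy $O(\varepsilon)$.

(a) Let $\bar v$ be the SDP value. For $\lambda\ge0$, the minimum of $q_0+\lambda q_1$ on the ball is at most $\bar v$. Lemma 1(a) therefore gives a point $x_\lambda$ of the ball with

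$$q_0(x_\lambda)+\lambda(q_1(x_\lambda)-\varepsilon)\le\bar v+\varepsilon .$$

If $q_1(x_0)\le2\varepsilon$, we are done. Otherwise, note that $q_1(x_\lambda)\le2\varepsilon$ at $\lambda=7/\varepsilon$. In $O(\log(1/\varepsilon))$ bisection steps we find two parameters within $\varepsilon$ of each other whose points satisfy $q_1(x^+)>2\varepsilon\ge q_1(x^-)$. Average the lifted rank-one matrices of $x^\pm$ so that the average of $q_1$ is $2\varepsilon$. The average of $q_0$ is then at most $\bar v+O(\varepsilon)$.

(b) Apply the exactness result of [14, Section 2.2] on the span of $x^+$ and $x^-$, with the constraint $q_1\le2\varepsilon$.

(c) Let $E$ be the row space of $L$ and $\Pi$ the projection onto $E^\perp$. Write an optimal point as $e+y$ with $e\in E$ and $y\perp E$. Then $y$ solves a ball-constrained problem with matrix $\Pi Q_0\Pi$ and vector $\Pi(b_0-Q_0e)$. By Lemma 1(a), it suffices to optimize over the sum of $E$ and the Krylov space generated by $\Pi b_0$, $\Pi Q_0E$ and one random vector.

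**Q.E.D.**

Part (c) covers both the complementary constraints and the two-sided constraint of [14].

# 3 Homogeneous constraints and a linear term

We now add a linear term to the problem in Proposition 1(b):

$$\begin{array}{lll}(HL)&\text{minimize}&x^TQ_0x-2b_0^Tx\\&\text{subject to}&\|x\|^2\le1\\&&x^TQ_1x\le3/4.\end{array}$$

**Theorem 1** *There is an absolute constant $c>0$ with the following property. Whenever $\min\{n,1/\varepsilon\}\ge1/c$, there are a vector $b_0$ with $\|b_0\|\le1$ and a diagonal matrix $Q_1$ with $\frac12I\preceq Q_1\preceq I$ such that every algorithm that finds an $\varepsilon$-solution of $(HL)$ for all $\|Q_0\|\le1$ needs at least*

$$c\min\{n,1/\varepsilon\}$$

*products with $Q_0$. The same bound holds for estimating $v^*$ within $\varepsilon$.*

Subsections 3.1–3.3 show that a certain testing problem is hard. Subsection 3.4 encodes it in $(HL)$. We use three standard facts.

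**(F1)** [7, Theorem II.13] For an $m\times j$ Gaussian matrix with $m\ge j$, each of the bounds $\sigma_{\max}\le\sqrt m+\sqrt j+t$ and $\sigma_{\min}\ge\sqrt m-\sqrt j-t$ fails with probability at most $e^{-t^2/2}$.

**(F2)** [8, Propositions 10.1, 10.3, 10.4] For a $(j+\ell)\times j$ Gaussian matrix $G$ with $\ell\ge4$, the pseudoinverse satisfies $\|G^+\|\le C\sqrt{j+\ell}/\ell$ and $\|G^+\|_F\le C\sqrt{j/\ell}$, except with probability $5\cdot2^{-\ell}$. For a fixed $S$ and a Gaussian $G$ with $j$ columns, $\|SG\|\le\|S\|_F+2\sqrt j\|S\|$, except with probability $e^{-j/2}$.

**(F3)** (Bakry–Émery; see [1, Chapter 5].) Let $u$ have density proportional to $e^{h}$ on the unit sphere of $\Re^p$. Suppose that $h$ is smooth and even, and that its second derivative along unit-speed geodesics is at most $\gamma<p-2$. Then for every unit vector $w$,

$$\Pr(|w^Tu|\ge t)\le2e^{-(p-2-\gamma)t^2/2}.$$

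## 3.1 A testing problem

Let $\theta>0$ be a small absolute constant, to be fixed in Lemma 5, and let $K$ be a large integer. Put

$$d=K^2,\qquad \ell=\lfloor\theta K\rfloor,\qquad D=K-\ell,\qquad N=d-D .$$

Split the coordinates of $\Re^d$ into $K$ blocks of size $K$, and let $R_k$ be the projection onto block $k$. Let $G$ be an $N\times d$ Gaussian matrix. We consider the following laws for $A=W^TW$.

- Under $\mathsf P_0$, $W=G$.
- Under $\mathsf P_k$, for $1\le k\le K$, $W=G(I-vv^T/\|v\|^2)$, where $v$ is an independent standard Gaussian vector in $\ker R_k$.

In every case $\ker A$ has dimension $D$, slightly less than the size of a block. Under $\mathsf P_0$ no nonzero kernel vector vanishes on a block. Under $\mathsf P_k$ one of them vanishes on block $k$.

**Theorem 2** *There are absolute constants $\theta,\kappa>0$ such that the following holds for all large $K$. If an algorithm uses $T\le\kappa d$ products with $A$, then every event $\mathcal E$ determined by its output satisfies*

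$$\mathsf P_0(\mathcal E)-\frac1K\sum_{k=1}^K\mathsf P_k(\mathcal E)\le\frac15 .$$

By fixing the random choices, we may assume that the algorithm is deterministic. We may also assume that it makes exactly $T\le d/10$ queries $e_1,\dots,e_T$, and that these are orthonormal. Let $P_t$ be the projection onto $Z_t=\{e_1,\dots,e_t\}^\perp$. Starting from $A_0=A$, define

$$y_t=\frac{A_{t-1}e_t}{\sqrt{e_t^TA_{t-1}e_t}},\qquad A_t=A_{t-1}-y_ty_t^T .$$

The vectors $y_1,\dots,y_t$ carry the same information as the first $t$ answers. We call them the *history*.

Write $\mathcal W(\nu,X)$ for the law of $\sum_{i=1}^\nu g_ig_i^T$, where the $g_i$ are independent standard Gaussian vectors in the subspace $X$. The next lemma is classical, and its use for adaptive queries follows [3].

**Lemma 2** *Let $M\sim\mathcal W(\nu,X)$ and $e\not\perp X$. Let $\tilde e$ be the normalized projection of $e$ onto $X$, and put $y=Me/\sqrt{e^TMe}$. Then $y=\chi\tilde e+\zeta$, where $\chi$ has the chi distribution with $\nu$ degrees of freedom and $\zeta$ is standard Gaussian in $X\cap e^\perp$. Moreover, $M-yy^T\sim\mathcal W(\nu-1,X\cap e^\perp)$, and $\chi$, $\zeta$, $M-yy^T$ are independent.*

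**Proof.** Write $M=J^TJ$, where $J$ has rows $g_i^T$. The vector $J\tilde e$ is independent of the restriction of $J$ to $X\cap e^\perp$. Multiply $J$ on the left by an orthogonal matrix that takes $J\tilde e$ to the positive first axis. The first row becomes $y^T$, and the other rows are independent standard Gaussian vectors in $X\cap e^\perp$.

**Q.E.D.**

By induction, $A_t\sim\mathcal W(N-t,Z_t)$ under $\mathsf P_0$, given the history. Under $\mathsf P_k$, given the history and $v$, we have $A_t\sim\mathcal W(N-t,Z_t\cap v^\perp)$.

Put $\nu=N-t$, $e=e_{t+1}$ and $u=P_tv/\|P_tv\|$. Under $\mathsf P_0$, the next vector $y$ has a density $p_t(y)$ on $Z_t$ proportional to $(e^Ty)_+^{\nu-1}\exp(-\|y\|^2/2)$. Under $\mathsf P_k$, given $v$, it lies in the hyperplane $u^\perp$, on which $\tilde e^Ty=e^Ty/\sqrt{1-(e^Tu)^2}$. Its law is therefore

$$\sqrt{2\pi}\,\bigl(1-(e^Tu)^2\bigr)^{-(\nu-1)/2}\,\delta(u^Ty)\,p_t(y)\,dy,\tag{1}$$

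where $\delta$ is the Dirac measure.

## 3.2 The information in one product

After $t$ steps, the candidates for $v$ under $\mathsf P_k$ form the subspace

$$E_{k,t}=\ker R_k\cap\{y_1,\dots,y_t\}^\perp ,$$

which has dimension $d-K-t$ almost surely. The matrix $(y_i^Te_j)$ is triangular with positive diagonal, so $P_t$ is injective on $E_{k,t}$. Let $B:P_tE_{k,t}\to E_{k,t}$ be its inverse, and put

$$\beta_{k,t}=\|B\|^2=\max_{0\ne x\in E_{k,t}}\frac{\|x\|^2}{\|P_tx\|^2}.$$

We call block $k$ *exposed* at time $t$ if $\ell\beta_{k,t}>d/20$. This is a property of the history alone, so it also makes sense under $\mathsf P_0$.

**Lemma 3** *Under $\mathsf P_k$, given the history up to time $t$, the vector $u$ has density proportional to $\|Bu\|^\ell$ on the unit sphere of $P_tE_{k,t}$.*

**Proof.** By (1), the factor depending on $v$ in the law of $y_i$ is

$$\delta(y_i^Tv)\,\frac{\|P_{i-1}v\|^{N-i+1}}{\|P_iv\|^{N-i}} .$$

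The product over $i\le t$ telescopes. By the coarea formula, the conditional density of $v$ on $E_{k,t}$ is thus proportional to $\exp(-\|v\|^2/2)\|v\|^N\|P_tv\|^{-(N-t)}$. Substitute $v=rBu$, for which the volume element is a constant times $r^{d-K-t-1}\,dr\,du$. The density of $u$ is proportional to

$$\|Bu\|^N\int_0^\infty r^{d-K-1}\exp(-r^2\|Bu\|^2/2)\,dr ,$$

which is a constant times $\|Bu\|^{N-d+K}=\|Bu\|^\ell$.

**Q.E.D.**

The Hellinger affinity of two densities $p,p'$ is $\int\sqrt{pp'}$.

**Lemma 4** *If block $k$ is not exposed at time $t<T$, then the conditional laws of $y_{t+1}$ under $\mathsf P_0$ and $\mathsf P_k$ have affinity at least $1-C/d$.*

**Proof.** Write $\beta=\beta_{k,t}$, so that $I\preceq B^TB\preceq\beta I$. Along a unit-speed geodesic, the function $m=\|Bu\|^2$ satisfies $m\ge1$ and $m''\le2\beta$. Hence $(\frac\ell2\log m)''\le\ell\beta\le d/20$. For large $K$ we have $p:=d-K-t\ge0.8d+2$. Lemma 3 and (F3) give

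$$\Pr(|w^Tu|\ge r)\le2\exp(-dr^2/4)\quad\text{for every unit vector }w.\tag{2}$$

Condition $u$ further on $|e^Tu|\le1/100$. This changes the law of $y_{t+1}$ by at most $2\exp(-cd)$ in total variation, and (2) remains true with $4$ in place of the leading $2$. Let $L(y)$ be the resulting likelihood ratio with respect to $p_t$. The squared Hellinger distance is at most the $\chi^2$-divergence, and also at most twice the total variation distance. So it suffices to prove that $\mathsf E_0L^2\le1+C/d$.

Take independent copies $u,u'$ of the conditioned vector, and set $s=u^Tu'$, $\alpha=e^Tu$, $\alpha'=e^Tu'$. Under $p_t$, the pair $(u^Ty,u'^Ty)$ is $\chi\cdot(\alpha,\alpha')$ plus an independent centered Gaussian vector with covariance

$$\Gamma=\begin{bmatrix}1-\alpha^2&s-\alpha\alpha'\\s-\alpha\alpha'&1-\alpha'^2\end{bmatrix}.$$

Since $\mathsf E\exp(-r\chi^2/2)=(1+r)^{-\nu/2}$, its density at the origin is $(2\pi)^{-1}(\det\Gamma)^{(\nu-1)/2}(1-s^2)^{-\nu/2}$. By (1),

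$$\mathsf E_0L^2\le\mathsf E\left[(1-s^2)^{-1/2}\left(\frac{\det\Gamma}{(1-s^2)(1-\alpha^2)(1-\alpha'^2)}\right)^{(\nu-1)/2}\right].\tag{3}$$

To justify (3), replace $\delta$ by a Gaussian density and let its variance tend to zero. The left side is lower semicontinuous under weak convergence. The integrands on the right are dominated by a multiple of $(1-s^2)^{-1/2}$, which is integrable by (5) below.

We have $\det\Gamma=1-s^2-(\alpha^2+\alpha'^2-2s\alpha\alpha')$, and the expression in parentheses is nonnegative. Hence

$$\frac{\det\Gamma}{1-s^2}\le(1-\alpha^2)(1-\alpha'^2)+2s\alpha\alpha' .$$

Put $\tilde\alpha=\alpha/(1-\alpha^2)$, define $\tilde\alpha'$ likewise, and let $X=(\nu-1)s\tilde\alpha\tilde\alpha'$. Then

$$\mathsf E_0L^2\le\mathsf E\bigl[(1-s^2)^{-1/2}\exp X\bigr].\tag{4}$$

The tail bound (2) applies to each of $s,\alpha,\alpha'$, and gives three estimates.

- For every unit $w$ we have $|\mathsf E[\tilde\alpha\,w^Tu]|\le C/d$. Hence $\mathsf EX=(\nu-1)\|\mathsf E[\tilde\alpha u]\|^2\le C/d$.
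- By Hölder's inequality, $\mathsf EX^4\le C/d^2$.
- Since $|X|\le d(s^2+\alpha^2)/100$, we have $\mathsf E\exp(2|X|)\le C$.

From $\exp X\le1+X+X^2\exp|X|$ we obtain $\mathsf E\exp X\le1+C/d$.

Finally, the density of $u$ relative to the uniform law is at most $2\beta^{\ell/2}\le2\exp(d/40)$. Under the uniform law, $s$ has density at most $\sqrt p\,(1-s^2)^{(p-3)/2}$. Splitting at $s^2=1/2$ gives

$$\mathsf E\bigl((1-s^2)^{-1/2}-1\bigr)^2\le\mathsf Es^4+2\exp(d/40)\sqrt p\;2^{-(p-5)/2}\le C/d^2.\tag{5}$$

By the Cauchy–Schwarz inequality, the right side of (4) is at most $1+C/d$.

**Q.E.D.**

## 3.3 Few blocks are exposed

It remains to study exposure under the single law $\mathsf P_0$. The idea is that $T$ products locate only $O(T/K)$ dimensions of $\ker A$. Exposing block $k$ requires locating a kernel vector that is small on that block, and a subspace of low dimension contains such vectors for only a few blocks.

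**Lemma 5** *If $\theta$ and $\kappa$ are small enough, $K$ is large and $T\le\kappa d$, then*

$$\frac1K\sum_{k=1}^K\mathsf P_0(\text{block }k\text{ is exposed at some time }t<T)\le\frac1{10}.$$

**Proof.** Let $U=\ker A$, and let $\Pi$ be the projection onto $U$. Put $\Phi=\sum_{t\le T}\|\Pi e_t\|^2$ and $j=\lfloor10^{-5}K\rfloor$.

**Step 1.** We show that, for small $\kappa$, the following hold together with probability at least $0.99-o(1)$:

(i) $\Phi\le j/2$;

(ii) $\|R_kx\|\le6\|x\|/\sqrt K$ for all $x\in U$ and all $k$;

(iii) for every subspace $Y\subseteq U$ with $\dim Y\le j$, all but at most $K/100$ indices $k$ satisfy $\|R_kx\|\ge\|x\|/(8\sqrt K)$ for all $x\in Y$.

The subspace $P_tU$ lies in $Z_t\cap\ker A_t$. Given the history, the latter is a uniformly random $D$-dimensional subspace of $Z_t$. Since $e_{t+1}^Tx=e_{t+1}^TP_tx$, the norm $\|\Pi e_{t+1}\|$ is at most the norm of the projection of $e_{t+1}$ onto this subspace. Hence $\mathsf E_0\Phi\le TD/(d-T)\le2\kappa K$, and Markov's inequality gives (i).

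For (ii) and (iii), represent the uniformly random subspace $U$ as the range of a $d\times D$ Gaussian matrix $J$, with $K\times D$ blocks $J_k$. By (F1), with probability $1-o(1)$, the singular values of $J$ lie in $[K/2,2K]$ and $\|J_k\|\le3\sqrt K$ for all $k$. This gives (ii).

The $D\times j$ matrices with orthonormal columns have a $(1/12)$-net of size at most $25^{Dj}$ in the spectral norm. For each $F$ in the net, the matrices $J_kF$ are independent and Gaussian. By (F1), each has $\sigma_{\min}<\sqrt K/2$ with probability at most $\exp(-K/32)$. The probability that this happens for more than $K/100$ indices, for some $F$ in the net, is at most

$$25^{Dj}\,2^K\exp(-K^2/3200)=o(1).$$

Outside this event, every $F$ with orthonormal columns has $\sigma_{\min}(J_kF)\ge\sqrt K/4$ for all but $K/100$ indices. This gives (iii).

**Step 2.** Fix $k$, and condition on a history at which block $k$ is exposed for the first time, at $t<T$. Choose from this history a unit vector $v\in E_{k,t}$ with $\|P_tv\|^2\le20\theta/K$. We shall move $v$ into $U$.

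Apply Lemma 2 to $A_t$ and $e=P_tv/\|P_tv\|$, which need not be the algorithm's next query. It gives $A_t=yy^T+A'$ and $y=\chi e+\zeta$, with $\chi,\zeta,A'$ independent. The space

$$U^+=\ker(A-yy^T)=\{y_1,\dots,y_t\}^\perp\cap\ker A'$$

has dimension $D+1$. It contains $v$, because $v\in\operatorname{span}\{e_1,\dots,e_t,e\}$. Both $U=U^+\cap y^\perp$ and $U'=U^+\cap e^\perp$ are hyperplanes in $U^+$.

Let $\Pi'$ be the projection onto $U'$, and put $w=\Pi'\zeta$. Then $y^Tw=\|w\|^2$ and $y^Tv=\chi\|P_tv\|$, so

$$x=v-\frac{\chi\|P_tv\|}{\|w\|^2}\,w\in U .$$

The matrix $\Pi'-\Pi$ is a difference of two rank-one projections. Thus (i) and (ii) imply

$$\operatorname{tr}(\Pi'P_t)\ge D-\Phi-1\ge K/2,\qquad\operatorname{tr}(\Pi'R_k)\le37.\tag{6}$$

The two traces depend only on the history and $A'$. Given these, $w$ is centered Gaussian with covariance $\Pi'P_t\Pi'\preceq\Pi'$. Whenever the first trace is at least $K/2$ and the second is at most $37$, the inequalities of Chebyshev and Markov show that

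$$\|w\|^2\ge K/4,\qquad\|R_kw\|^2\le3700,\qquad\chi^2\le2d,$$

except with conditional probability $0.01+o(1)$. As $R_kv=0$, these bounds give

$$\|x-v\|\le C\sqrt\theta,\qquad\|P_Tx\|\le C\sqrt\theta,\qquad\|R_kx\|\le C\sqrt{\theta/K},\tag{7}$$

with $C$ independent of $\theta$. Consequently, the probability that (i)–(iii) hold, block $k$ is exposed, and (7) fails is at most $0.01+o(1)$.

**Step 3.** Let $Y\subseteq U$ be spanned by the eigenvectors of the form $\|P_Tx\|^2$ on $U$ with eigenvalue at most $1/2$. This subspace does not depend on $k$, and $\dim Y\le2\Phi$.

Suppose that (i)–(iii) and (7) hold, and let $\bar x$ be the projection of $x$ onto $Y$. Then $\|x-\bar x\|^2\le2\|P_Tx\|^2\le C\theta$. Using (ii) for $x-\bar x$, we get

$$\|\bar x\|\ge1-C\sqrt\theta,\qquad\|R_k\bar x\|\le C\sqrt{\theta/K}.$$

For small $\theta$, this makes $k$ one of the at most $K/100$ exceptional indices in (iii). The average in the lemma is therefore at most $0.03+o(1)$.

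**Q.E.D.**

**Proof of Theorem 2.** Fix $k$, and stop the history when block $k$ is first exposed, or at time $T$. By Lemma 4, the laws of the stopped history under $\mathsf P_0$ and $\mathsf P_k$ have affinity at least $(1-C/d)^T$. Their total variation distance is thus at most $\sqrt{2CT/d}$, which is at most $1/10$ for small $\kappa$. Hence

$$\mathsf P_0(\mathcal E)\le\mathsf P_k(\mathcal E)+\frac1{10}+\mathsf P_0(\text{block }k\text{ is exposed at some time }t<T).$$

Now average over $k$ and apply Lemma 5.

**Q.E.D.**

## 3.4 From testing to quadratic minimization

From now on $\theta$ is fixed. We let one scalar parameter $\tau$ scan all $K$ blocks. For $a\in\Re^d$, write $a_1,\dots,a_K\in\Re^K$ for its blocks. Put $\tau_j=1+j/K$, and let $w(\tau)\in\Re^K$ be the normalization to unit length of the vector with entries $\prod_{i\ne j}(\tau-\tau_i)$, $j=1,\dots,K$.

**Lemma 6** *There is an absolute constant $C_0\ge1$ such that, with $\mathsf P_0$-probability $1-o(1)$,*

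$$\|a\|^2\le C_0\Bigl(\|Wa\|^2+K\Bigl\|\sum_jw_j(\tau)a_j\Bigr\|^2\Bigr)\quad\text{for all }a\in\Re^d,\ \tau\in\Re.\tag{8}$$

**Proof.** Fix a unit vector $w$. Choose orthonormal coordinates $a=(a',a'')$ with $a'=\sum_jw_ja_j$, and split $W=[W_1,W_2]$ accordingly. The two parts are independent Gaussian matrices, and $W_2$ has $\ell$ more rows than columns. By (F2), we have $\|W_2^+\|\le C$ and $\|W_2^+W_1\|\le C\sqrt K$, except with probability $C\exp(-cK)$. Since $a''=W_2^+(Wa-W_1a')$, it follows that

$$\|a\|\le C(\|Wa\|+\sqrt K\|a'\|).$$

Each $w_j(\tau)^2$ is a nonconstant rational function of degree less than $2K$. So $w_j$ takes each value at most $2K$ times, and its total variation is at most $4K$. The curve $w(\tau)$ therefore has a $(1/K)$-net of $O(K^3)$ points. Take a union bound over this net. Passing to the nearest net point adds at most $C\|a\|/\sqrt K$ to the right side, which is absorbed for large $K$.

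**Q.E.D.**

Let $\mu=1/(40C_0K^2)$. For $\xi=(a,g,h)\in\Re^{3d}$, define

$$\begin{aligned}H_\tau(\xi)={}&\|g-\tau a\|^2+\sum_j\Bigl\|\frac{a_j}{\sqrt K}-(\tau-\tau_j)h_j\Bigr\|^2\\&+\tau\Bigl(\frac1K\Bigl\|\sum_jh_j\Bigr\|^2+\frac{a^TAa}{K^2}-\mu\Bigl(1-\frac\tau4\Bigr)\|a\|^2\Bigr).\end{aligned}$$

Collect powers of $\tau$ to write $H_\tau=\tau^2F_1-\tau F_0+F_2$, where

$$F_1=(1+\mu/4)\|a\|^2+\|h\|^2,\qquad F_2=\|g\|^2+\sum_j\bigl\|a_j/\sqrt K+\tau_jh_j\bigr\|^2 .$$

The forms $F_1,F_2$ are positive semidefinite and do not depend on $A$. They satisfy $\|\xi\|^2\le F_1+F_2\le C\|\xi\|^2$. The form $F_0$ has norm at most $C$ when $\|W\|\le3K$. By (F1), this event has probability $1-o(1)$ under each of our laws.

**Lemma 7** *(a) If (8) holds, then $F_0\le2\sqrt{F_1F_2}$ everywhere.*

*(b) For $k\ge1$, with $\mathsf P_k$-probability at least $0.99$ there is a point $\xi$ at which*

$$F_0\ge2\sqrt{F_1F_2}+\mu/2,\qquad1\le F_1\le C,\qquad1/2\le\sqrt{F_2/F_1}\le2 .$$

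**Proof.** (a) It suffices to show that $H_\tau\ge0$ for all $\tau>0$. For $\tau\ge4$ every term is nonnegative. Let $0<\tau\le4$, and put $r_j=a_j/\sqrt K-(\tau-\tau_j)h_j$. The number $\omega=w_j(\tau)(\tau-\tau_j)$ does not depend on $j$, and $K\omega^2=\sum_jw_j^2(\tau-\tau_j)^2\le9$. Apply the Cauchy–Schwarz inequality to the identity $K^{-1/2}\sum_jw_ja_j=\sum_jw_jr_j+\omega\sum_jh_j$. This gives

$$\frac1K\Bigl\|\sum_jw_ja_j\Bigr\|^2\le10\Bigl(\sum_j\|r_j\|^2+\frac1K\Bigl\|\sum_jh_j\Bigr\|^2\Bigr).$$

By (8),

$$\frac{H_\tau}{\tau}\ge\frac1{40K}\Bigl\|\sum_jw_ja_j\Bigr\|^2+\frac{\|Wa\|^2}{K^2}-\mu\|a\|^2\ge0 .$$

(b) Take $a=v/\|v\|$ and $g=\tau_ka$. Put $h_j=\sqrt K\,a_j/(k-j)$ for $j\ne k$, and $h_k=-\sum_{j\ne k}h_j$. Since $a_k=0$ and $Aa=0$, every term of $H_{\tau_k}$ vanishes except the one containing $\mu$. Hence

$$F_0=\tau_kF_1+F_2/\tau_k+\mu(1-\tau_k/4)\ge2\sqrt{F_1F_2}+\mu/2 .$$

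Also $F_2=\tau_k^2(1+\|h\|^2)$, which gives the bounds on $F_2/F_1$. The blocks $a_j$ with $j\neq k$ are uncorrelated, with $\mathsf E\|a_j\|^2=1/(K-1)$. Thus

$$\mathsf E\|h\|^2=\frac{2K}{K-1}\sum_{j\ne k}\frac1{(k-j)^2}\le14,$$

and Markov's inequality bounds $F_1$.

**Q.E.D.**

It remains to express the geometric mean $\sqrt{F_1F_2}$ by a quadratic objective. This is where the linear term enters.

**Proof of Theorem 1.** Introduce $z\in\Re^2$ and

$$f(z)=3(1+z_1)(1-z_2)+\tfrac13(1-z_1)(1+z_2).$$

On the square $[-1,1]^2$, the arithmetic–geometric mean inequality gives

$$f(z)\ge2\sqrt{(1-z_1^2)(1-z_2^2)}.\tag{9}$$

Equality holds on the curve $z=(\tanh s,\tanh(s+\log3))$. Along this curve,

$$\sqrt{\frac{1-z_2^2}{1-z_1^2}}=\frac{\cosh s}{\cosh(s+\log3)}$$

takes every value in $(1/3,3)$. The values in $[1/2,2]$ are taken on a compact arc, where $1-z_1^2\ge c$.

Put $G_i=z_i^2+F_i(\xi)$ for $i=1,2$, and $\varphi=f(z)-F_0(\xi)$. There are two cases of interest.

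**Case 1.** The conclusion of Lemma 7(a) holds. Then (9) shows that $\varphi\ge0$ wherever $G_1\le1$ and $G_2\le1$.

**Case 2.** There is a point $\xi$ as in Lemma 7(b). Choose $z$ on the arc with ratio $\sqrt{F_2/F_1}$, and multiply $\xi$ by $\sqrt{(1-z_1^2)/F_1}\ge c$. The new point has $G_1=G_2=1$ and $\varphi\le-c\mu$.

To bring the problem into the form $(HL)$, define

$$\sigma_1=1-\frac{G_1+G_2}2,\qquad\sigma_2=1-\frac{2G_1+G_2}3,\qquad\sigma=\sigma_1+\sigma_2,$$

and consider

$$\text{minimize }\ \varphi+\Lambda\sigma\quad\text{subject to }\ \sigma_1\ge0,\ \sigma_2\ge0.\tag{10}$$

We have $G_1=1+2\sigma_1-3\sigma_2$ and $G_2=1-4\sigma_1+3\sigma_2$. So multiplying a feasible point $(z,\xi)$ by $(1+3\sigma)^{-1/2}$ enforces $G_1,G_2\le1$. When $\|W\|\le3K$, this changes $\varphi$ by at most $C\sigma$. For a large absolute constant $\Lambda$, the value of (10) is therefore nonnegative in Case 1. In Case 2 it is at most $-c\mu$.

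The form $(G_1+G_2)/2$ has eigenvalues in $[1/2,C]$. The form $(2G_1+G_2)/4$ lies between one half of it and all of it. Diagonalizing the two forms simultaneously turns the constraints into those of $(HL)$. Drop the constant term of the objective and divide by an absolute constant, so that $\|b_0\|\le1$, and $\|Q_0\|\le1$ whenever $\|W\|\le3K$. Only $Q_0$ depends on $A$, and one product with $Q_0$ costs one product with $A$.

The dimension is $3K^2+2$. It can be raised to any larger $n$, without changing the value, by adding coordinates on which $Q_0=0$, $b_0=0$ and $Q_1=I$.

We have obtained a known number $v_0$ such that $v^*\ge v_0$ with $\mathsf P_0$-probability $1-o(1)$, while $v^*\le v_0-c/K^2$ with $\mathsf P_k$-probability at least $0.99-o(1)$. Choose $K$ to be a small constant multiple of $\sqrt{\min\{n,1/\varepsilon\}}$, rounded down, so that $3K^2+2\le n$ and the gap exceeds $6\varepsilon$.

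An $\varepsilon$-solution $x$ becomes feasible after multiplication by $(1+4\varepsilon/3)^{-1/2}$. Hence $|q_0(x)-v^*|\le3\varepsilon$, and $q_0(x)$ can be evaluated with one more product. An algorithm for either task in the theorem thus gives a test that accepts with probability at least $2/3-o(1)$ under $\mathsf P_0$, and at most $1/3+0.01+o(1)$ under each $\mathsf P_k$. By Theorem 2, this test uses more than $\kappa K^2$ products.

**Q.E.D.**

# 4 A parameterized procedure and conclusions

We now show that Theorem 1 is nearly tight, even for the general problem.

**Theorem 3** *An $\varepsilon$-solution of $(P)$ can be found with*

$$O\bigl(\varepsilon^{-1}\log(1/\varepsilon)\,(\log n+\log^2(1/\varepsilon))\bigr)$$

*products with $Q_0$ and $Q_1$. Since $2n$ products reveal both matrices, $O(\min\{n,1/\varepsilon\}\log^3n)$ products always suffice.*

As in [14, Section 3], we combine the two functions with a parameter. Put

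$$Q(\lambda)=(1-\lambda)Q_0+\lambda Q_1,\qquad b(\lambda)=(1-\lambda)b_0+\lambda b_1 .$$

We build a subspace $V$ from Krylov spaces at finitely many values of $\lambda$, and then solve the problem on $V$. The subdivision below is a variant of the sandwich method for convex functions [11]. Interpolation in a parameter is familiar from reduced basis methods [10]. Let $\eta>0$ be a small working accuracy.

Let $S_r(\lambda)$ be the sum of the $r$ smallest eigenvalues of $Q(\lambda)$. It is concave and $2r$-Lipschitz. A *probe* at $\lambda_0\in[-2,3]$ applies Lemma 1(b) three times, each time on the orthogonal complement of the vectors already found. By interlacing, it yields orthonormal vectors $u_1,u_2,u_3$ such that the affine functions $L_r(\lambda)=\sum_{i\le r}u_i^TQ(\lambda)u_i$ satisfy

$$L_r\ge S_r,\qquad L_r(\lambda_0)\le S_r(\lambda_0)+3\eta,\qquad r=2,3 .$$

A probe costs $O(\eta^{-1/2}\log(n/\eta))$ products and fails with probability at most $\eta$. For an interval $\mathcal I$ with center $\lambda_0$ and length $h$, put $\mathcal I^*=[\lambda_0-2h,\lambda_0+2h]$.

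**Lemma 8** *If all probes succeed, then $O(\eta^{-1/2})$ probes partition $[0,1]$ into intervals $\mathcal I$ such that the probe at the center of $\mathcal I$ satisfies $L_r\le S_r+10\eta$ on $\mathcal I^*$, for $r=2,3$.*

**Proof.** Start from $[0,1]$. For the current interval $\mathcal I$, probe the center and both endpoints of $\mathcal I^*$. Accept $\mathcal I$ if, at each endpoint and for $r=2,3$, the function $L_r$ of the center exceeds that of the endpoint by at most $7\eta$. Otherwise bisect $\mathcal I$. An accepted interval has the required property, because $L_r-S_r$ is convex.

For a rejected interval, some $L_r-S_r$ exceeds $7\eta$ at one endpoint, is nonnegative at the other, and is at most $3\eta$ at the center. Its second difference thus exceeds $\eta$. So the measure $-(S_2+S_3)''$ gives $\mathcal I^*$ mass at least $\eta/(2h)$. This measure has total mass at most $20$, and a point lies in at most five intervals $\mathcal I^*$ of the same length. Hence at most $\min\{1/h,200h/\eta\}$ intervals of length $h$ are rejected. The sum over dyadic $h$ is $O(\eta^{-1/2})$.

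**Q.E.D.**

We abort if this number of probes is exceeded. All probes succeed with probability $1-O(\sqrt\eta)$, and we assume that they do.

Fix an accepted interval $\mathcal I$. Let $E=\operatorname{span}\{u_1,u_2\}$, let $\Pi$ be the projection onto $E^\perp$, and put $\gamma(\lambda)=u_3^TQ(\lambda)u_3$. For $\lambda\in\mathcal I^*$ and unit vectors $x$,

$$x^TQ(\lambda)x\ge S_3-L_2\ge\gamma(\lambda)-10\eta\quad\text{if }x\perp E,\tag{11}$$

$$x^TQ(\lambda)x\le L_3-S_2\le\gamma(\lambda)+10\eta\quad\text{if }x\in\operatorname{span}\{u_1,u_2,u_3\}.\tag{12}$$

By (11), the affine family $M(\lambda)=\Pi Q(\lambda)\Pi-(\gamma(\lambda)-10\eta)I$, acting on $E^\perp$, is positive semidefinite on $\mathcal I^*$. Let $\mathcal B$ consist of the six vectors $\Pi b_i$ and $\Pi Q_iu_j$, for $i=0,1$ and $j=1,2$.

Take $m=O(\log(1/\eta))$ equally spaced nodes $\lambda_i\in\mathcal I$. At each node, form the Krylov space of $M(\lambda_i)$ generated by $\mathcal B$, of order $O(\eta^{-1/2}\log(1/\eta))$. Let $V$ be the span of these spaces and of $u_1,u_2,u_3$, over all accepted intervals. Building $V$ and restricting $Q_0,Q_1$ to it costs

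$$O\bigl(\eta^{-1}(\log n+\log^2(1/\eta))\bigr)\tag{13}$$

products.

**Lemma 9** *With suitable constants in this construction, the vector $(M(\lambda)+\rho I)^{-1}g$ is within $\eta^2/3$ of $V$ for all $\lambda\in\mathcal I$, $\rho\ge\eta$ and $g\in\mathcal B$.*

**Proof.** Write $\lambda=\lambda_0+2hs$, so that $|s|\le1/4$ on $\mathcal I$. Put $M_0=M(\lambda_0)+\rho I\succeq\eta I$. Positivity on $\mathcal I^*$ gives

$$M(\lambda)+\rho I=M_0^{1/2}(I+sJ)M_0^{1/2}$$

with $J$ symmetric and $\|J\|\le1$. For $|\alpha|\le1$, the error of polynomial interpolation of $s\mapsto(1+s\alpha)^{-1}$ at the nodes $s_i$ is

$$\frac1{1+s\alpha}\prod_{i=1}^m\frac{\alpha(s_i-s)}{1+s_i\alpha}.$$

Its absolute value is at most $\frac43(\frac23)^m$. So the vector in the lemma is within $\frac43(\frac23)^m/\eta$ of a linear combination of its values at the nodes. The Lagrange coefficients of this combination have absolute sum at most $2^m$.

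Choose $m$ so that the first error is at most $\eta^2/6$. Krylov spaces are unchanged by the shift $\rho I$, and the condition numbers at the nodes are $O(1/\eta)$. By the last part of Lemma 1, the stated order approximates each value at a node within $2^{-m}\eta^2/6$.

**Q.E.D.**

Since $(P)$ may have a duality gap, approximating its Lagrangians does not by itself approximate $(P)$. We bridge the gap by pushing a solution into $V$ with an increasing penalty. As in Yuan's theorem [15], the Lagrangian Hessian at a minimizer has only a bounded number of negative eigenvalues, and this controls each step.

**Lemma 10** *There is $x\in V$ with $\|x\|\le1$ and $\max\{q_0(x)-v^*,q_1(x)\}\le C\eta\log(1/\eta)$.*

**Proof.** Let $P$ be the projection onto $V^\perp$. Define

$$\psi(x)=\eta\log\bigl(\exp((q_0(x)-v^*)/\eta)+\exp(q_1(x)/\eta)\bigr),\qquad\Psi(t)=\min_{\|x\|\le1}\bigl(\psi(x)+t\|Px\|^2\bigr).$$

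Then $\psi\ge\max\{q_0-v^*,q_1\}$. An optimal solution of $(P)$ shows that $\Psi(\eta)\le2\eta$.

Let $x$ attain $\Psi(t)$, where $0<t\le1/\eta$. The first-order condition gives $\lambda\in[0,1]$ and $\mu\ge0$ with

$$(Q(\lambda)+tP+\mu I)x=b(\lambda).\tag{14}$$

The Hessian of $\psi$ at $x$ is $2Q(\lambda)$ plus a matrix of rank at most one. By the second-order condition on $x^\perp$, the matrix in (14) is positive semidefinite on a subspace of codimension at most two. Use the interval $\mathcal I$ that contains $\lambda$. The subspace just found meets $\operatorname{span}\{u_1,u_2,u_3\}\subseteq V$ nontrivially. By (12),

$$\rho:=\mu+\gamma(\lambda)+11\eta\ge\eta .$$

Write $x=e+y$ with $e\in E$ and $y\perp E$, so that $Px=Py$. On $E^\perp$ put

$$H=M(\lambda)+\rho I=\Pi Q(\lambda)\Pi+(\mu+21\eta)I,\qquad w=H^{-1}\Pi(b(\lambda)-Q(\lambda)e).$$

The vector $\Pi(b(\lambda)-Q(\lambda)e)$ is a combination of $\mathcal B$ whose coefficients have absolute sum less than $3$. Lemma 9 gives $\|Pw\|\le\eta^2$. Applying $\Pi$ to (14) yields

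$$H(y-w)+tPy=21\eta y .$$

Take the inner product with $y-w$, and use $H\succeq\eta I$ and $\|y\|\le1$. We obtain

$$t\|Px\|^2\le21\eta\|y-w\|-\eta\|y-w\|^2+t\eta^2\le112\eta.\tag{15}$$

Using $x$ as a trial point for $\Psi(2t)$, we conclude that $\Psi(2t)\le\Psi(t)+112\eta$.

Starting from $t=\eta$, we reach $t\in[1/(2\eta),1/\eta]$ in $O(\log(1/\eta))$ doublings. A minimizer for this $t$ has $\psi(x)\le C\eta\log(1/\eta)$, and (15) gives $\|Px\|\le15\eta$. Both $q_i$ are $4$-Lipschitz on the ball, so $x-Px$ has the required properties.

**Q.E.D.**

**Proof of Theorem 3.** Take $\eta=c\varepsilon/\log(1/\varepsilon)$ with $c$ small. Build $V$, and minimize $q_0$ over $\{x\in V:\|x\|\le1,\ q_1(x)\le\varepsilon\}$. This last step uses no further products. By Lemma 10 the result is an $\varepsilon$-solution, and (13) gives the cost.

**Q.E.D.**

Theorems 1 and 3 determine the matrix–vector complexity of $(P)$, and of its subclass $(HL)$, within a factor $O(\log^3n)$. At accuracy $1/n$, the homogeneous problem takes $O(\sqrt n\log^2n)$ products, while the same constraints with a linear term in the objective can require $\Omega(n)$.

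Two further limits on the results of [14] follow. First, suppose that a parameterized method learns about $Q_0$ only by solving ball-constrained subproblems to accuracy $\varepsilon$, at a cost of $O(\varepsilon^{-1/2}\log(n/\varepsilon))$ products each. In dimension $n=\lceil1/\varepsilon\rceil$, it must solve $\Omega(\varepsilon^{-1/2}/\log(1/\varepsilon))$ of them in the worst case.

Second, a nonlinear program with $r$ equality constraints leads to $(P)$ with $\operatorname{rank}Q_1\le r$. Padding an $r$-dimensional instance of Theorem 1 with zeros shows that $\Omega(\min\{r,1/\varepsilon\})$ products are needed when $r\le n$. So the cost of the single-equality case in [14, Section 4] does not carry over to many equalities.

Our bounds concern matrix–vector products only. They do not exclude an exact SDP formulation of $(HL)$ that reads all of $Q_0$. We have also not determined the logarithmic factors, or the precise dependence on $r$.
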